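\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Communication for Bayesian Nash Equilibrium Seeking in Monotone Aggregative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed Bayesian Nash equilibrium (BNE) seeking in monotone aggregative games with compact convex action sets and Lipschitz gradients. The $n$ players know the prior, share a random seed, and communicate over a uniformly mixing time-varying network. Local computation is not counted. Zhang, Chen and Qin discretize scalar types and converge, without a rate, to an approximate BNE whose error is of the order of the mesh. We remove this error. If each type and the remaining types have a joint density with respect to the product of their marginals, our algorithm drives every player's regret to zero almost surely, with finite messages and no regularity in the types. Suppose also that these densities have average second moment $\chi<\infty$, and that each expected cost has convexity modulus $\mu\in[0,1]$ in the player's own strategy. Then expected mean regret $\epsilon$ costs
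\[
\chi\Big(\frac1\delta+\frac1{n\delta^2}\Big)\ \text{bits per player},\qquad \delta=\epsilon+\sqrt{\mu\epsilon},
\]
up to logarithms and factors for the network and the action dimension. For two-dimensional actions, $\chi\ge2$ and small $\delta$, we prove a worst-case lower bound of the same order for all protocols.

\medskip
\noindent\textbf{Keywords}: aggregative games, Bayesian games, correlated types, communication complexity
\end{abstract}

\section{Introduction}

In an aggregative game, a player is affected by its rivals only through the average action. This structure suits distributed computation, since averages can be estimated over a network. Under complete information, \cite{koshal} combined gradient play with average tracking, \cite{belgioioso} treated coupling constraints on time-varying graphs, and \cite{wang} obtained an optimal rate for strongly monotone stochastic games. In these works a strategy is a finite-dimensional vector.

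In a Bayesian game with continuous types, a strategy is a function. Equilibria were studied under absolutely continuous information in \cite{milgrom}, through variational inequalities in \cite{ui}, and through contraction in \cite{su}. On the computational side, \cite{guo} used polynomial decision rules, \cite{huang} proved convergence under type discretization, and \cite{zch} combined discretization with compression in subnetwork zero-sum games.

The closest work is that of Zhang, Chen and Qin \cite{zcq}. They consider aggregative games with scalar types and costs that are Lipschitz in the type; their proof also uses a Lipschitz density and a strictly monotone gradient map. Each type interval is cut into $N$ cells, and the players exchange vectors in $\R^{nNm}$, where $m$ is the action dimension. The main theorem of \cite{zcq} states that the iterates converge to an $\epsilon$-BNE, with $\epsilon$ of the order of the longest cell. Thus the limit is inexact, certifying accuracy $\epsilon$ takes messages of order $nm/\epsilon$ real numbers in every round, and the number of rounds is not bounded.

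We ask whether the error can be removed, and how many bits a given accuracy requires. We work with monotone games with Lipschitz gradients and compact convex action sets, on uniformly mixing networks. Unlike \cite{zcq}, we give the players a common random seed and let them handle their own strategies as functions. Our contributions are the following.

\begin{itemize}
\item We measure the dependence of the types by a number $\chi$, equal to one plus the average chi-square information between one type and all the others. When $\chi<\infty$, the squared singular values of the aggregation operator that exceed $2/n$ sum to at most $4\chi$ (Theorem~\ref{thm:trace}). This gives a finite-dimensional approximation of all aggregates without any smoothness.

\item We give a distributed algorithm whose regrets tend to zero almost surely for every prior with absolutely continuous information, which includes every prior with a Lebesgue density. For strictly convex costs, the strategies approach the set of exact BNE in $L^2$. If $\chi<\infty$, then $\tilde O(\tau m\chi T)$ bits per player, where $\tau$ is the mixing time, give expected mean regret $\tilde O(T^{-1}+(nT)^{-1/2})$. For strongly convex costs with a fixed modulus this improves to $\tilde O(T^{-2}+(nT)^{-1})$ (Theorem~\ref{thm:main}).

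\item We prove a lower bound for all randomized protocols, using two-dimensional actions and types of unrestricted dimension (Theorem~\ref{thm:lower}). For $\chi\ge2$ and small error, it matches the upper bound for mean regret simultaneously in the accuracy, the convexity modulus, $\chi$ and $n$, up to logarithms and the network factor. For the regret of the worst player, the bounds match in this sense for each fixed $n$.
\end{itemize}

Several tools are borrowed. The Hilbert--Schmidt interpretation of chi-square information is classical \cite{renyi}, and sums of conditional expectation operators occur in additive principal component analysis \cite{donnell}. Spectral methods and variance reduction were used in \cite{gopalan} for two-party estimation of one expectation. The extragradient step with one snapshot is due to Alacaoglu and Malitsky \cite{am}; see \cite{beznosikov} for its use with compression. Our outer loop is the recursive regularization of Allen-Zhu \cite{az}, extended to monotone operators by Chen and Luo \cite{chenluo}. The new ingredients of the upper bound are Theorem~\ref{thm:trace} and the pairing of each spectral band with its own snapshot and refresh period.

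Section~\ref{sec:pre} collects preliminaries, and Section~\ref{sec:form} sets up the problem. Section~\ref{sec:red} approximates the aggregate and the gradient. Section~\ref{sec:alg} presents the algorithm and the main theorem, Section~\ref{sec:low} proves the lower bound, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\mathbb B$ for the closed unit ball of $\R^m$. The symbol $\|\cdot\|$ is the norm of the Hilbert space containing its argument, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert--Schmidt norms. The letter $C$ denotes absolute constants. The notation $\tilde O$ hides a fixed power of the logarithm of the parameters $n,m,\tau,\chi,T,1/\epsilon$.

\subsection{Convex analysis}
For a nonempty closed convex subset $\Sigma$ of a Hilbert space, $\Pi_\Sigma$ is the projection and $\mathcal N_\Sigma$ is the normal cone. The projection is nonexpansive, and $z=\Pi_\Sigma(v)$ if and only if $v-z\in\mathcal N_\Sigma(z)$. A map $F$ on $\Sigma$ is monotone if $\ip{F(z)-F(z')}{z-z'}\ge0$ for all $z,z'$. If it is also Lipschitz, then for every $\eta>0$ and every $a$, Banach's fixed point theorem gives a unique solution of $0\in F(z)+\eta(z-a)+\mathcal N_\Sigma(z)$.

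\subsection{Bayesian games}
There are $n\ge2$ players. The type $\theta_i$ lies in a standard Borel space $\Theta_i$. The profile $\theta$ has a public law $P$, and $P_i,P_{-i}$ are the laws of $\theta_i$ and $\theta_{-i}=(\theta_j)_{j\ne i}$. The strategy set $\Sigma_i\subset\mathcal H_i=L^2(P_i;\R^m)$ consists of the measurable maps into an action set $X_i\subset\R^m$. We put $\Sigma=\prod_i\Sigma_i$ and give $\mathcal H=\prod_i\mathcal H_i$ the inner product
\[
\ip{\sigma}{\sigma'}=\frac1n\sum_{i=1}^n\E\ip{\sigma_i(\theta_i)}{\sigma_i'(\theta_i)}.
\]
For closed convex $X_i$, the projection $\Pi_\Sigma$ acts separately on each player and each type.

\subsection{Graph theory}
In round $t$, each player sends one message to its neighbors in a graph $\mathcal G(t)$ on $[n]$. The graph carries a nonnegative weight matrix $W(t)$, whose $i$-th row is known to player $i$. An entry $[W(t)]_{ij}$ can be positive only if $j=i$ or $i$ hears $j$. The graph sequence is fixed in advance, and $\Delta$ bounds its in-degrees.

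\section{Problem Formulation}\label{sec:form}

Player $i$ has a private cost function $f_i(x,y,s)$ of its action $x$, the aggregate $y$ and its type $s$. The aggregate and the expected costs are
\[
(S\sigma)(\theta)=\frac1n\sum_{j=1}^n\sigma_j(\theta_j),\qquad
U_i(\sigma)=\E f_i\big(\sigma_i(\theta_i),(S\sigma)(\theta),\theta_i\big).
\]
The operator $S:\mathcal H\to L^2(P;\R^m)$ has norm at most one. In \cite{zcq} the expected cost is written both with realized actions and with their conditional mean given the average type. These two expressions differ in general. We use the first, and treat the second in Remark~\ref{rem:cond}.

With $\phi_i=\nabla_xf_i+n^{-1}\nabla_yf_i$, the gradient of $U_i$ in $\sigma_i\in\mathcal H_i$ is
\[
F_i(\sigma)=\E\big[\phi_i(\sigma_i(\theta_i),(S\sigma)(\theta),\theta_i)\,\big|\,\theta_i\big].
\]
We write $F=(F_1,\dots,F_n)$.

\begin{definition}
The regret of player $i$ is $r_i(\sigma)=U_i(\sigma)-\inf_{\sigma_i'\in\Sigma_i}U_i(\sigma_i',\sigma_{-i})$, and the mean regret is $\bar r=n^{-1}\sum_ir_i$. A profile is an $\epsilon$-BNE if $\max_ir_i\le\epsilon$, and a BNE if all regrets vanish.
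\end{definition}

\begin{assumption}\label{ass:game}
For every $i\in[n]$:
\begin{enumerate}
\item[(i)] $X_i\subset\mathbb B$ is nonempty, convex and compact.
\item[(ii)] Information is absolutely continuous, in the sense that $P$ has a density $w_i$ with respect to $P_i\otimes P_{-i}$.
\item[(iii)] $f_i$ is measurable in $s$ and continuously differentiable in $(x,y)$. Both $f_i$ and $\phi_i$ are bounded on $X_i\times\mathbb B\times\Theta_i$, and
\[
|\phi_i(x,y,s)-\phi_i(x',y',s)|\le|x-x'|+|y-y'|\qquad(x,x'\in X_i,\ y,y'\in\R^m).
\]
\end{enumerate}
In addition, $F$ is monotone on $\Sigma$.
\end{assumption}

The unit radius and unit Lipschitz constant are obtained by rescaling actions and costs. Under Assumption~\ref{ass:game}, $\Sigma$ lies in the unit ball of $\mathcal H$, and Jensen's inequality shows that $F$ is $2$-Lipschitz. For $\mu\in[0,1]$, we call the game \emph{$\mu$-convex} if every map $\sigma_i\mapsto U_i(\sigma_i,\sigma_{-i})-\frac\mu2\|\sigma_i\|^2$ is convex. By monotonicity, the game is always $0$-convex. We say that the costs are \emph{strictly convex} if $x\mapsto f_i(x,z+x/n,s)$ is strictly convex on $X_i$ for all $i$, $s$ and $z\in Y_i:=n^{-1}\sum_{j\ne i}X_j$.

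\begin{remark}
Monotonicity is not listed among the hypotheses of \cite{zcq}, but the convergence proof there uses strict monotonicity, inferring it from strict convexity. This inference fails. Take $n=m=2$, $X_i=\mathbb B$, a quarter turn $R$ of the plane, and costs $\frac12|x_i|^2+\ip{x_i}{Rx_j-2x_j}$, where $j\neq i$. Start projected gradient play with exact aggregates at $x_1=x_2$ on the unit circle. A step of size $\alpha$ rotates both actions by $\arctan(\alpha/(1+\alpha))$, so vanishing nonsummable steps never converge. We therefore assume monotonicity explicitly, though not strict monotonicity.
\end{remark}

The rates will depend on the prior through
\[
\kappa_i(\theta_{-i})=\int w_i(s,\theta_{-i})^2P_i(ds),\qquad
\kappa(\theta)=\frac1n\sum_i\kappa_i(\theta_{-i}),\qquad \chi=\E\kappa\in[1,\infty].
\]
Jensen's inequality gives $\kappa_i\ge1$ almost surely. Independent types have $\chi=1$, and $\chi\le\max_i\sup w_i$ in general. If the types are conditionally independent given a state with $L$ values, then $w_i$ is the kernel of a contraction of rank at most $L$. In that case $\chi\le L$, whatever the number of players and the type spaces.

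\begin{assumption}\label{ass:graph}
Every $W(t)$ is doubly stochastic. There is a known integer $\tau\ge1$ such that $\|W(t+\tau-1)\cdots W(t)-\frac1n\mathbf 1\mathbf 1^{\top}\|_{\rm op}\le\frac12$ for all $t$.
\end{assumption}

Such a $\tau$ exists under the network assumption of \cite{zcq}, by the geometric mixing bound recalled in Lemma~1 there.

\begin{lemma}\label{lem:avg}
Let Assumption~\ref{ass:graph} hold and let $\zeta\in(0,1)$. If each player holds a number in $[-1,1]$, then every player can estimate their average within $\zeta$. Each player sends $O(\tau\log^2(n\tau/\zeta))$ bits, on a fixed schedule.
\end{lemma}

\begin{proof}
Put $k=\lceil\log_2(2\sqrt n/\zeta)\rceil$. In each of $k\tau$ rounds, round the current values to a grid in $[-1,1]$ with error at most $\zeta/(2k\tau)$, send them, and apply $W(t)$. The values stay in $[-1,1]$. Without rounding, the final error would be at most $2^{-k}\sqrt n\le\zeta/2$. Stochastic matrices do not increase the maximum norm, so rounding adds at most $\zeta/2$. Each message has $O(\log(k\tau/\zeta))$ bits.
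\end{proof}

We control regret through the residual $\res(\sigma)=\min\{\|F(\sigma)+v\|:v\in\mathcal N_\Sigma(\sigma)\}$. Division by $\mu=0$ is read as $+\infty$.

\begin{lemma}\label{lem:regret}
In a $\mu$-convex game satisfying Assumption~\ref{ass:game},
\[
\bar r(\sigma)\le\min\Big\{2\res(\sigma),\frac{\res(\sigma)^2}{2\mu}\Big\}.
\]
The same bound holds for $\max_ir_i(\sigma)$ with $\sqrt n\res(\sigma)$ in place of $\res(\sigma)$.
\end{lemma}

\begin{proof}
Let $v$ attain the residual and put $e_i=\|F_i(\sigma)+v_i\|$. For $\sigma_i'\in\Sigma_i$ we have $\ip{v_i}{\sigma_i-\sigma_i'}\ge0$. Hence
\[
U_i(\sigma)-U_i(\sigma_i',\sigma_{-i})\le e_i\|\sigma_i-\sigma_i'\|-\tfrac\mu2\|\sigma_i-\sigma_i'\|^2\le\min\{2e_i,e_i^2/(2\mu)\}.
\]
Both claims follow from $n^{-1}\sum_ie_i^2=\res(\sigma)^2$.
\end{proof}

The next lemma is a compactness argument in the spirit of \cite{milgrom}.

\begin{lemma}\label{lem:compact}
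Let Assumption~\ref{ass:game} hold with strictly convex costs. If $\max_ir_i(\sigma^k)\to0$, then a BNE exists and the distance in $\mathcal H$ from $\sigma^k$ to the set of BNE tends to zero.
\end{lemma}

\begin{proof}
It suffices to extract from any subsequence a further subsequence converging to a BNE. Fix $i$ and put $z^k=n^{-1}\sum_{j\ne i}\sigma_j^k(\theta_j)$, which takes values in the compact set $Y_i$. By compactness of Young measures \cite{valadier}, there are a subsequence and a probability kernel $\pi$ such that
\[
\int g(\theta_{-i},z^k)\,dP_{-i}\to\iint g(\theta_{-i},z)\,\pi(dz|\theta_{-i})\,dP_{-i}
\quad\text{for all }g\in L^1(P_{-i};C(Y_i)).
\]
For almost every $s$, the function $w_i(s,\cdot)$ is a probability density. For such $s$ and every $x\in X_i$, the interim costs
\[
V^k(x,s)=\int f_i(x,z^k+x/n,s)\,w_i(s,\theta_{-i})\,dP_{-i}
\]
therefore converge to a limit $V(x,s)$. The convergence is uniform in $x$, since boundedness of $\phi_i$ gives a common Lipschitz constant. The limit is a mixture of strictly convex functions, so it has a unique minimizer.

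By measurable selection, $r_i(\sigma^k)$ is the $P_i$-integral of $V^k(\sigma_i^k(s),s)-\min_xV^k(x,s)$. Along a further subsequence this nonnegative function tends to zero almost everywhere. Then $\sigma_i^k(s)$ tends to the minimizer of $V(\cdot,s)$. Repeating this for each player gives $\sigma^k\to\sigma$ almost everywhere, and hence in $\mathcal H$. Bounded convergence in $U_i(\sigma^k)\le U_i(\sigma_i',\sigma_{-i}^k)+r_i(\sigma^k)$ shows that $\sigma$ is a BNE.
\end{proof}

\begin{problem}
Before the types are realized, each player must compute its own strategy so that the profile has small regret. Player $i$ knows $P$, $X_i$, $f_i$ and a common random seed. How many bits must the players exchange?
\end{problem}

Only communication is counted. In particular, players may store functions, integrate against $P$, and compute eigenfunctions of operators determined by $P$.

\section{Spectral Reduction}\label{sec:red}

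This section approximates the aggregate in a finite-dimensional space and then corrects the approximation by sampling. The operator $S$ acts on each coordinate separately, so we describe its spectrum for $m=1$. Let $E_i$ and $E_{-i}$ be the orthogonal projections of $L^2(P)$ given by conditioning on $\theta_i$ and on $\theta_{-i}$. Then $S^*g=(E_ig)_i$ and $SS^*=n^{-1}\sum_iE_i$.

\begin{theorem}\label{thm:trace}
Let Assumption~\ref{ass:game}(ii) hold with $\chi<\infty$. The spectrum of $SS^*$ in $(2/n,1]$ consists of finitely many eigenvalues $\lambda_1,\dots,\lambda_d$, counted with multiplicity, and
\[
\sum_{k=1}^d\lambda_k\le4\chi.
\]
\end{theorem}

\begin{proof}
On functions of $\theta_{-i}$, the operator $E_i$ has kernel $w_i$. Thus $\|E_iE_{-i}\|_{\rm HS}^2=\E\kappa_i<\infty$. Since
\[
(S^*S\sigma)_i=\frac1n\sigma_i+\frac1n\sum_{j\ne i}E_iE_{-i}\sigma_j,
\]
the operator $S^*S-n^{-1}\mathrm{Id}$ is compact. The operators $S^*S$ and $SS^*$ have the same nonzero spectrum and multiplicities, which proves the first claim.

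Let $g_1,\dots,g_d$ be corresponding orthonormal eigenfunctions of $SS^*$. The eigenvalue equation gives
\[
g_k-\frac{E_ig_k}{n\lambda_k}=\frac1{n\lambda_k}\sum_{j\ne i}E_jg_k.
\]
The right side is a function of $\theta_{-i}$, and $E_{-i}g_k$ is the closest such function to $g_k$. As $n\lambda_k>2$, it follows that $\|g_k-E_{-i}g_k\|\le\frac12\|E_ig_k\|$. Therefore
\[
\|E_ig_k\|\le\|E_iE_{-i}g_k\|+\tfrac12\|E_ig_k\|,
\]
that is, $\|E_ig_k\|\le2\|E_iE_{-i}g_k\|$. Summing squares, we obtain
\[
\sum_k\lambda_k=\frac1n\sum_i\sum_k\|E_ig_k\|^2\le\frac4n\sum_i\|E_iE_{-i}\|_{\rm HS}^2=4\chi.\qedhere
\]
\end{proof}

Fix a horizon $T=2^K$ with an integer $K\ge1$. If $\chi<\infty$, let $J\ge0$ be the largest integer with $2^J\le\min\{T,n/2\}$. If $\chi=\infty$, let $J=0$. Put
\[
\nu=2^{-J},\qquad p_\ell=2^{-\ell-1}\quad(\ell\in[J]),\qquad p_0=1-\sum_{\ell=1}^Jp_\ell\ge\frac12.
\]

Suppose first that $\chi<\infty$. Band $\ell\in[J]$ consists of the $g_k$ with $2^{-\ell}<\lambda_k\le2^{1-\ell}$. Let $d_\ell$ be their number and $Q_\ell$ the projection onto their span, applied to each coordinate. Theorem~\ref{thm:trace} and the choice of $J$ give
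\begin{equation}\label{eq:bands}
\sum_{\ell=1}^J2^{-\ell}d_\ell\le4\chi,\qquad\sum_{\ell=1}^Jd_\ell\le4\chi T,\qquad\frac1T\le\nu\le\frac2T+\frac4n.
\end{equation}
Given profiles $b_1,\dots,b_J\in\Sigma$, called \emph{snapshots}, we predict the aggregate by $u=\sum_\ell Q_\ell Sb_\ell$. The spectral theorem gives $\|Q_\ell S\|_{\rm op}^2\le4p_\ell$ and $\|(\mathrm{Id}-\sum_\ell Q_\ell)S\|_{\rm op}^2\le\nu$. By orthogonality,
\begin{equation}\label{eq:predict}
\|S\sigma-u\|^2\le4\sum_{\ell=1}^Jp_\ell\|\sigma-b_\ell\|^2+\nu\qquad(\sigma\in\Sigma).
\end{equation}
So the bands that may be expensive to transmit are also those that tolerate an outdated snapshot.

The coefficient of $g_k$ in $Q_\ell Sb_\ell$ is the average over $j$ of the vectors $\E[b_{\ell,j}(\theta_j)g_k(\theta)]\in[-1,1]^m$, and player $j$ knows the $j$-th vector. To \emph{refresh band $\ell$} means to estimate these $md_\ell$ scalar averages by Lemma~\ref{lem:avg}, with accuracy
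\[
\zeta=\frac{\nu}{16nm\chi T}.
\]
From its estimates of all bands, player $i$ forms its own version $u_i$ of $u$.

We next estimate the gradient. For $v\in\R^m$ and a type profile $\xi$, define a function of $s\in\Theta_i$ by
\[
\psi_i(v,\xi)(s)=w_i(s,\xi_{-i})\,\phi_i\Big(\sigma_i(s),\,v+\frac{\sigma_i(s)-\sigma_i(\xi_i)}n,\,s\Big).
\]
It depends on $\sigma$ only through $\sigma_i$, and it satisfies
\begin{equation}\label{eq:psi}
F_i(\sigma)=\int\psi_i\big((S\sigma)(\xi),\xi\big)P(d\xi),\qquad
|\psi_i(v,\xi)(s)-\psi_i(v',\xi)(s)|\le w_i(s,\xi_{-i})|v-v'|.
\end{equation}
In a \emph{call} $G(\sigma)$, the players use the common seed to draw $N=\lceil\chi\rceil$ fresh independent profiles $\xi^1,\dots,\xi^N$ from the law $(\kappa/\chi)P$. By Lemma~\ref{lem:avg}, player $i$ obtains $y_i^h$ within $\zeta$ of $(S\sigma)(\xi^h)$ in each coordinate. It then computes
\begin{equation}\label{eq:G}
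G_i(\sigma)=\int\psi_i(u_i(\xi),\xi)P(d\xi)+\frac1N\sum_{h=1}^N\frac{\chi}{\kappa(\xi^h)}\Big[\psi_i(y_i^h,\xi^h)-\psi_i(u_i(\xi^h),\xi^h)\Big].
\end{equation}

If $\chi=\infty$, there are no bands. In this case choose an integer $N$ with $\max_iP(w_i(\theta)>N)\le(32T)^{-2}$, put $\zeta=1/(32mNT)$, draw the $\xi^h$ from $P$, and use
\begin{equation}\label{eq:Ginf}
G_i(\sigma)=\int\psi_i(0,\xi)P(d\xi)+\frac1N\sum_{h=1}^N\mathbf 1\{w_i(\cdot,\xi^h_{-i})\le N\}\Big[\psi_i(y_i^h,\xi^h)-\psi_i(0,\xi^h)\Big].
\end{equation}

\begin{lemma}\label{lem:oracle}
Let Assumptions~\ref{ass:game} and~\ref{ass:graph} hold. Suppose that $\sigma\in\Sigma$ and the snapshots are determined by the history $\mathcal F$ before a call. Then $G(\sigma)=F(\sigma)+Z+e$, where
\[
\E[Z|\mathcal F]=0,\qquad
\E[\|Z\|^2|\mathcal F]\le8\sum_{\ell=1}^Jp_\ell\|\sigma-b_\ell\|^2+3\nu,\qquad
\|e\|\le\frac\nu{16T}.
\]
\end{lemma}

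\begin{proof}
Let $G^\circ$ be the estimator with each $y_i^h$ replaced by $(S\sigma)(\xi^h)$, and put $Z=G^\circ-\E[G^\circ|\mathcal F]$.

Suppose $\chi<\infty$. By \eqref{eq:psi}, $\E[G^\circ|\mathcal F]=F(\sigma)$, and $v\mapsto\psi_i(v,\xi)\in\mathcal H_i$ is $\sqrt{\kappa_i(\xi_{-i})}$-Lipschitz. The samples are independent and the weights $\kappa_i/(n\kappa)$ sum to one. Hence
\[
\E[\|Z\|^2|\mathcal F]\le\frac\chi N\int\sum_i\frac{\kappa_i}{n\kappa}|S\sigma-u_i|^2dP\le2\|S\sigma-u\|^2+2\sum_i\|u_i-u\|^2.
\]
By \eqref{eq:bands}, the last term is at most $8nm\chi T\zeta^2\le\nu$. Now \eqref{eq:predict} gives the variance bound. Since $\kappa\ge1$,
\[
\|e\|=\|G-G^\circ\|\le\max_h\frac{\chi\sqrt m\,\zeta}{\sqrt{\kappa(\xi^h)}}\le\frac\nu{16T}.
\]

Suppose $\chi=\infty$, so that $\nu=1$. As $|S\sigma|\le1$, the conditional variance of $G_i^\circ$ is at most
\[
\frac1N\int w_i^2\,\mathbf 1\{w_i\le N\}\,d(P_i\otimes P_{-i})\le1.
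\]
Its bias at $s$ is at most $P(w_i>N\mid\theta_i=s)$, a function of norm at most $P(w_i>N)^{1/2}\le1/(32T)$. Finally, $\|G-G^\circ\|\le N\sqrt m\,\zeta\le1/(32T)$. These two errors make up $e$.
\end{proof}

\section{Distributed Algorithm}\label{sec:alg}

Algorithm~\ref{alg} solves a sequence of regularized games by extragradient steps. Band $\ell$ is refreshed only once every $2^\ell$ steps, so by \eqref{eq:bands} all bands together cost at most $4m\chi$ scalar averages per step, amortized over a stage. Each step also pulls the iterate toward snapshot $\ell$ with weight $p_\ell$. This pull absorbs the variance that outdated snapshots cause in Lemma~\ref{lem:oracle}. Apart from calls and refreshes, each player operates only on its own component of each profile.

\begin{algorithm}[ht]
\caption{BNE seeking with horizon $T=2^K$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization}: Choose $a_0=\hat z_{-1}\in\Sigma$ and put $\gamma=4(J+2)/T$.
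\FOR{$k=0,\dots,K$}
\STATE Put $\alpha_k=2^{-k-4}$ and $z^0=\hat z_{k-1}$.
\FOR{$t=0,\dots,T-1$}
\STATE \textbf{Refresh}: For each $\ell\in[J]$ with $2^\ell\mid t$, set $b_\ell=z^0$ if $t=0$, and $b_\ell=2^{-\ell}(z^{t-2^\ell}+\dots+z^{t-1})$ otherwise. Refresh these bands.
\STATE \textbf{Update}: Put $b_0=z^t$ and $\bar z=\sum_{\ell=0}^Jp_\ell b_\ell$, and compute
\[
x^t=\Pi_\Sigma\Big(\frac{\bar z+\gamma a_k-\alpha_kG(z^t)}{1+\gamma}\Big),\qquad
z^{t+1}=\Pi_\Sigma\Big(\frac{\bar z+\gamma a_k-\alpha_kG(x^t)}{1+\gamma}\Big).
\]
\ENDFOR
\STATE Put $\hat z_k=T^{-1}\sum_{t=1}^Tz^t$ and $a_{k+1}=(a_k+\hat z_k)/2$.
\ENDFOR
\STATE \textbf{Output}: Set all snapshots to $\hat z_K$ and refresh all bands. Let $\bar G$ be the mean of $T$ calls $G(\hat z_K)$. Return $\sigma^T=\Pi_\Sigma(\hat z_K-\bar G)$.
\end{algorithmic}
\end{algorithm}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
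Let Assumptions~\ref{ass:game} and~\ref{ass:graph} hold.
\begin{enumerate}
\item[(a)] Every run of Algorithm~\ref{alg} uses finitely many bits. If it is run for $T=2,4,8,\dots$, then $\max_ir_i(\sigma^T)\to0$ almost surely. If the costs are strictly convex, the distance in $\mathcal H$ from $\sigma^T$ to the set of BNE also tends to zero almost surely.
\item[(b)] If $\chi<\infty$, each player sends $O\big(\tau m\chi T\log T\,\log^2(nm\tau\chi T)\big)$ bits, and
\[
\E\res(\sigma^T)^2\le C\log^3T\,\Big(\frac1{T^2}+\frac1{nT}\Big).
\]
\item[(c)] Suppose that $\chi<\infty$ and the game is $\mu$-convex. Let $\epsilon\in(0,1]$ and $\delta=\epsilon+\sqrt{\mu\epsilon}$. A suitable $T$ gives $\E\,\bar r(\sigma^T)\le\epsilon$ with
\[
\tilde O\Big(\tau m\chi\Big(\frac1\delta+\frac1{n\delta^2}\Big)\Big)
\]
bits sent per player. Likewise, $\tilde O\big(\tau m\chi(\sqrt n/\delta+1/\delta^2)\big)$ bits per player give $\E\max_ir_i(\sigma^T)\le\epsilon$.
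\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eta_k=\gamma/\alpha_k$. Let $z_k^*$ be the solution of
\begin{equation}\label{eq:reg}
-q_k\in F(z_k^*)+\mathcal N_\Sigma(z_k^*),\qquad q_k:=\eta_k(z_k^*-a_k).
\end{equation}
It is determined before stage $k$ begins.

\emph{Step 1: one iteration.} Fix $k$ and $t$. Write $\alpha,z^*,z,x,z^+$ for $\alpha_k,z_k^*,z^t,x^t,z^{t+1}$. By Lemma~\ref{lem:oracle}, the two calls return $G=F(z)+Z+e$ and $G'=F(x)+Z'+e'$. With $h(v)=\frac\gamma2\|v-a_k\|^2$, the optimality conditions of the two projections imply
\begin{align*}
\ip{z^+-\bar z+\alpha G'}{z^*-z^+}&\ge h(z^+)-h(z^*)+\tfrac\gamma2\|z^+-z^*\|^2,\\
\ip{x-\bar z+\alpha G}{z^+-x}&\ge h(x)-h(z^+).
\end{align*}
Put $D=\sum_{\ell=0}^Jp_\ell\|b_\ell-x\|^2$. The function $v\mapsto\|v-z^*\|^2-\|v-x\|^2$ is affine, so its value at $\bar z$ is $\sum_{\ell=0}^Jp_\ell\|b_\ell-z^*\|^2-D$. Adding the two inequalities, doubling and expanding the inner products gives
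\begin{align}
&(1+\gamma)\|z^+-z^*\|^2+2\big[\alpha\ip{G'}{x-z^*}+h(x)-h(z^*)\big]\notag\\
&\qquad\le\sum_{\ell=0}^Jp_\ell\|b_\ell-z^*\|^2-D-\|z^+-x\|^2+2\alpha\ip{G'-G}{x-z^+}\notag\\
&\qquad\le\sum_{\ell=0}^Jp_\ell\|b_\ell-z^*\|^2-D+\alpha^2\|G'-G\|^2.\label{eq:step}
\end{align}
By monotonicity, convexity of $h$ and \eqref{eq:reg},
\[
\alpha\ip{F(x)}{x-z^*}+h(x)-h(z^*)\ge\alpha\ip{F(z^*)+q_k}{x-z^*}\ge0.
\]
Also $\E\ip{Z'}{x-z^*}=0$, $\|x-z^*\|\le2$, and $\|e'\|\le\alpha\nu$ because $\alpha\ge1/(16T)$. Hence the square bracket in \eqref{eq:step} has expectation at least $-2\alpha^2\nu$.

Since $b_0=z$ and $p_0\ge\frac12$, we have $\|x-z\|^2\le2D$ and
\[
\sum_{\ell=1}^Jp_\ell\|z-b_\ell\|^2\le2\sum_{\ell=1}^Jp_\ell\|x-b_\ell\|^2+2(1-p_0)\|x-z\|^2\le2D.
\]
Thus $\|F(x)-F(z)\|^2\le8D$. Lemma~\ref{lem:oracle} gives $\E\|Z\|^2\le16\E D+3\nu$, $\E\|Z'\|^2\le8\E D+3\nu$ and $\|e-e'\|^2\le\nu/4$. Together these yield $\E\|G'-G\|^2\le128\E D+25\nu$. As $128\alpha^2\le1$, we conclude from \eqref{eq:step} that
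\begin{equation}\label{eq:descent}
(1+\gamma)\E\|z^+-z^*\|^2\le\sum_{\ell=0}^Jp_\ell\E\|b_\ell-z^*\|^2+32\alpha^2\nu.
\end{equation}

\emph{Step 2: one stage.} Put $A_t=\E\|z^t-z_k^*\|^2$. For $\ell\ge1$, the snapshot $b_\ell$ equals $z^0$ during the first $2^\ell$ steps. During each later block of $2^\ell$ steps, it is the mean of the iterates in the preceding block. By Jensen's inequality, the sum of $\E\|b_\ell-z_k^*\|^2$ over the stage is at most $2^\ell A_0+\sum_{t=0}^{T-1}A_t$. Since $p_\ell2^\ell=\frac12$, summing \eqref{eq:descent} gives
\[
\gamma\sum_{t=1}^TA_t\le(1+J/2)A_0+32\alpha_k^2\nu T.
\]
Define $\omega_k=\eta_k(\E\|\hat z_k-z_k^*\|^2)^{1/2}$. Dividing by $\gamma T=4(J+2)$ and applying Jensen's inequality again, we get
\begin{equation}\label{eq:stage}
\omega_k^2\le\frac{\eta_k^2}8\,\E\|\hat z_{k-1}-z_k^*\|^2+32\gamma\nu.
\end{equation}

\emph{Step 3: successive stages.} This step follows the idea of \cite{az,chenluo}. For $k<K$, put $v=z_{k+1}^*-z_k^*$ and $v'=z_{k+1}^*-\hat z_k$. From $\eta_{k+1}=2\eta_k$ and the update of $a_k$ we have $q_{k+1}-q_k=\eta_k(v+v')$. Monotonicity of $F+\mathcal N_\Sigma$ gives $\ip{v+v'}{v}\le0$, so $\ip{v'}{v}\le0$. Hence both $\|v'\|$ and $\|v+v'\|$ are at most $\|v-v'\|$, which means
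\begin{equation}\label{eq:link}
\|\hat z_k-z_{k+1}^*\|\le\|\hat z_k-z_k^*\|,\qquad\|q_{k+1}-q_k\|\le\eta_k\|\hat z_k-z_k^*\|.
\end{equation}
By \eqref{eq:stage} and \eqref{eq:link}, $\omega_0^2\le\eta_0^2/2+32\gamma\nu$ and $\omega_{k+1}^2\le\omega_k^2/2+32\gamma\nu$. Therefore
\[
\omega_k\le2^{-(k+1)/2}\eta_0+8\sqrt{\gamma\nu}.
\]
Using $\|q_0\|\le2\eta_0$, Minkowski's inequality and $\eta_K=16\gamma T\ge1$, we obtain
\begin{equation}\label{eq:last}
(\E\|q_K\|^2)^{1/2}\le5\eta_0+8K\sqrt{\gamma\nu},\qquad
(\E\|\hat z_K-z_K^*\|^2)^{1/2}\le\eta_0+8\sqrt{\gamma\nu}.
\end{equation}

\emph{Step 4: the output.} Put $\beta=\|\bar G-F(\hat z_K)\|$. In the last $T$ calls all snapshots equal $\hat z_K$, and the noise terms are martingale differences. Lemma~\ref{lem:oracle} and $\gamma\ge8/T$ give
\[
(\E\beta^2)^{1/2}\le\sqrt{3\nu/T}+\nu/(16T)\le\sqrt{\gamma\nu}.
\]
By \eqref{eq:reg}, $z_K^*=\Pi_\Sigma(z_K^*-F(z_K^*)-q_K)$. Nonexpansiveness of the projection then gives
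\[
\|\sigma^T-\hat z_K\|\le4\|\hat z_K-z_K^*\|+\|q_K\|+\beta.
\]
Since $\hat z_K-\bar G-\sigma^T\in\mathcal N_\Sigma(\sigma^T)$, we also have $\res(\sigma^T)\le3\|\sigma^T-\hat z_K\|+\beta$. Combining these bounds with \eqref{eq:last}, $\eta_0=16\gamma$ and $\gamma\le12K/T$ yields
\begin{equation}\label{eq:res}
\E\res(\sigma^T)^2\le C(\gamma^2+K^2\gamma\nu)\le CK^3\Big(\frac1{T^2}+\frac\nu T\Big).
\end{equation}

\emph{Step 5: the three claims.} Every run applies Lemma~\ref{lem:avg} finitely many times. The right side of \eqref{eq:res} is summable over $T=2^K$, so $\res(\sigma^T)\to0$ almost surely. Lemmas~\ref{lem:regret} and~\ref{lem:compact} give (a).

For (b), the residual bound follows from \eqref{eq:bands} and \eqref{eq:res}. A run makes $(2K+3)T$ calls, each using $m\lceil\chi\rceil$ scalar averages. By \eqref{eq:bands}, the refreshes use at most $4m\chi T(K+2)$ more. Since $1/\zeta\le16nm\chi T^2$, Lemma~\ref{lem:avg} gives the bit count.

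For (c), choose $T=\tilde O(1/\delta+1/(n\delta^2))$ so that $\E\res(\sigma^T)^2\le\delta^2/16\le\frac14\max\{\epsilon^2,\mu\epsilon\}$. One of the two bounds in Lemma~\ref{lem:regret} then gives $\E\,\bar r\le\epsilon$. For the largest regret, replace $\delta$ by $\delta/\sqrt n$.
\end{proof}

\begin{remark}\label{rem:cond}
The residual and regret statements also hold for the conditional aggregate $S'\sigma=\E[S\sigma|\tilde\theta]$ of \cite{zcq}, where the types are scalars with a joint Lebesgue density and $\tilde\theta$ is their mean. Here we assume that $\nabla_xf_i$ and $\nabla_yf_i$ each satisfy the conditions on $\phi_i$ in Assumption~\ref{ass:game}(iii), with Lipschitz constant $\frac12$. The gradient map of the new expected costs is then $2$-Lipschitz, and we assume that it is monotone.

The pair $(\theta_i,\tilde\theta)$ has a Lebesgue density, hence a density $w_i'$ with respect to the product of its marginals. Define $\kappa'$ and $\chi'$ from the $w_i'$, and put
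\[
\psi_i'(v,\xi)(s)=w_i'(s,\tilde\xi)\Big(\nabla_xf_i(\sigma_i(s),v,s)+\tfrac1n\E\big[\nabla_yf_i(\sigma_i(\theta_i),v,\theta_i)\,\big|\,\tilde\theta=\tilde\xi\big]\Big).
\]
Differentiating the expected cost gives \eqref{eq:psi} for $S',\psi_i',w_i'$. The value $(S'\sigma)(\xi)$ is the average of the locally known vectors $\E[\sigma_j|\tilde\theta=\tilde\xi]\in\mathbb B$. Finally, $S'S'^*$ is a compression of $SS^*$, so the min--max principle transfers Theorem~\ref{thm:trace} to it. These are the only properties of the aggregate used in Lemma~\ref{lem:oracle} and in the bit count. If $\chi+\chi'<\infty$, use $\kappa',\chi'$ for the sampling law and the weights in \eqref{eq:G}, and replace $\chi$ by $\chi+\chi'$ elsewhere. Otherwise use $J=0$ and \eqref{eq:Ginf}.
\end{remark}

\section{Lower Bound}\label{sec:low}

We now show that the mean-regret bound in Theorem~\ref{thm:main}(c) has the right order. In a \emph{$B$-bit protocol}, the output of player $i$ is a function of the public data, its own cost, a random seed independent of the costs, and the record of what it has received. For each value of the seed, this record takes at most $2^B$ values. The seed may include all private coins. The network, the number of rounds and the local computation are unrestricted.

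\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$, $\chi_0\ge2$, $\mu\in[0,1]$ and $\epsilon>0$, with $\delta=\epsilon+\sqrt{\mu\epsilon}\le1/900$. There is a finite family of $\mu$-convex games satisfying Assumption~\ref{ass:game}, with $m=2$, common action sets and a common prior with $\chi\le\chi_0$, such that any $B$-bit protocol achieving $\E\,\bar r\le\epsilon$ on every game of the family has
\[
B\ge c_0\,\chi_0\Big(\frac1\delta+\frac1{n\delta^2}\Big).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the prior.} Put
\[
\rho=90\delta\le\frac1{10},\qquad L=\lfloor\chi_0/2\rfloor,\qquad M=\Big\lfloor\frac1{2\min\{\rho,n\rho^2\}}\Big\rfloor.
\]
Let $\theta_i=(c,g_i)$, where the common label $c$ is uniform on $[L]$ and $g_i=\sqrt\rho\,\Gamma_0+\sqrt{1-\rho}\,\Gamma_i$. The $\Gamma_j$ are independent standard Gaussian vectors in $\R^M$, independent of $c$.

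In each coordinate, the conditional law of $g_i$ given the other types depends only on $\sum_{j\ne i}g_j$. The squared correlation with this sum is
\[
\varrho^2=\frac{(n-1)\rho^2}{1+(n-2)\rho}\le\min\{\rho,n\rho^2\}.
\]
For a bivariate normal law with correlation $\varrho$, the density relative to the product of the marginals has second moment $(1-\varrho^2)^{-1}$ under that product. The label contributes a factor $L$. Hence
\[
\chi=L(1-\varrho^2)^{-M}\le\frac L{1-M\varrho^2}\le2L\le\chi_0.
\]

\emph{Step 2: the games.} For $u=(u_1,\dots,u_L)\in(\{-1,1\}^M)^L$, put
\[
\ell_u(c,g)=\ip{u_c}{g}/\sqrt M,\qquad s_u=\sin\ell_u.
\]
Split the players into a set $I_1$ of size $an=\lceil n/2\rceil$ and a set $I_2$ of size $bn=\lfloor n/2\rfloor$. Then $a\ge\frac12$ and $\frac13\le b\le\frac12$. Writing $x=(x_1,x_2)$ and $y=(y_1,y_2)$ in coordinates, define
\begin{align*}
X_j&=[-1,1]\times\{0\},&f_j&=\tfrac12(x_1-s_u(\theta_j))^2+x_1(y_2-x_2/n)&&(j\in I_1),\\
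X_i&=\{0\}\times[-1,1],&f_i&=\tfrac\mu2x_2^2-x_2(y_1-x_1/n)&&(i\in I_2).
\end{align*}
On the action sets, $\phi_j=(x_1-s_u+y_2,0)$ and $\phi_i=(0,\mu x_2-y_1)$, so Assumption~\ref{ass:game}(iii) holds. The terms containing $y$ cancel in $\ip{F(\sigma)-F(\sigma')}{\sigma-\sigma'}$, which is therefore at least $\mu\|\sigma-\sigma'\|^2$. Thus the games are monotone and $\mu$-convex.

Identify strategies with scalar functions in the common space $L^2(P_1)$. For $j\ne i$, the formula $(\Lambda h)(\theta_i)=\E[h(\theta_j)|\theta_i]$ defines a self-adjoint operator that does not depend on $i,j$. The variables $\ell_u(\theta_i)$ and $\ell_u(\theta_j)$ are jointly standard normal with correlation $\rho$. Consequently,
\begin{equation}\label{eq:OU}
\Lambda s_u=e^{-(1-\rho^2)/2}\sin(\rho\ell_u),\qquad\|\Lambda s_u\|\le\rho,\qquad\ip{\Lambda s_u}{s_u}=e^{-1}\sinh\rho\ge\rho/3.
\end{equation}

\emph{Step 3: the information of a player in $I_2$.} Let $u$ be uniform, and suppose that $B\le LM/20000$. For $i\in I_2$, let $V_i$ consist of the seed and the record of player $i$. The cost $f_i$ does not involve $u$, so the output $\sigma_i$ is a function of $V_i$. Pinsker's inequality and independence of the signs $u_{c,k}$ give, with $\mathrm I$ denoting mutual information in nats,
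\[
\sum_{c,k}\E\big(\E[u_{c,k}|V_i]\big)^2\le2\sum_{c,k}\mathrm I(u_{c,k};V_i)\le2\,\mathrm I(u;V_i)\le2B.
\]
Hence $\E\|\E[\ell_u|V_i]\|^2\le2B/(LM)\le10^{-4}$. Moreover, $\|\sin(\rho\ell_u)-\rho\ell_u\|\le\rho^3\sqrt{15}/6\le\rho/100$. By \eqref{eq:OU}, the function $v_i=\E[\Lambda s_u|V_i]$ satisfies $\E\|v_i\|^2\le(\rho/50)^2$. Using $a\le1$, and either $\|\sigma_i\|\le1$ or completion of the square, we obtain
\begin{equation}\label{eq:info}
\E\Big[\frac\mu2\|\sigma_i\|^2-a\ip{\Lambda s_u}{\sigma_i}\Big]
=\E\Big[\frac\mu2\|\sigma_i\|^2-a\ip{v_i}{\sigma_i}\Big]
\ge-\min\Big\{\frac\rho{50},\frac{\rho^2}{5000\mu}\Big\}.
\end{equation}

\emph{Step 4: the regret.} Put $t=\min\{1,\rho/(6\mu)\}$. Bound the regret of each player in $I_1$ from below by its gain from deviating to $s_u$, and that of each player in $I_2$ by its gain from deviating to $ts_u$. The bilinear terms cancel in $\sum_iU_i(\sigma)$, so
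\begin{align*}
\bar r(\sigma)\ge{}&abt\ip{\Lambda s_u}{s_u}-\frac{b\mu t^2}2\|s_u\|^2
+\frac1n\sum_{j\in I_1}\Big[\frac12\|\sigma_j-s_u\|^2+bt\ip{\Lambda s_u}{\sigma_j-s_u}\Big]\\
&+\frac1n\sum_{i\in I_2}\Big[\frac\mu2\|\sigma_i\|^2-a\ip{\Lambda s_u}{\sigma_i}\Big].
\end{align*}
The first term is at least $bt\rho/6$ by \eqref{eq:OU}. The second is at least $-bt\rho/12$, because $\mu t\le\rho/6$. Completing the square shows that the third is at least $-b^2t^2\rho^2/2\ge-bt\rho/40$. By \eqref{eq:info}, the fourth has expectation at least $-bt\rho/50$. Therefore
\[
\E\,\bar r(\sigma)\ge\frac{23}{600}\,bt\rho>\frac{t\rho}{90}=\min\Big\{\delta,\frac{15\delta^2}\mu\Big\}\ge\epsilon.
\]
So the protocol fails for some $u$. A successful protocol must have $B>LM/20000$. The theorem follows from $L\ge\chi_0/4$ and $M\ge\frac18\big(\rho^{-1}+(n\rho^2)^{-1}\big)$.
\end{proof}

In Algorithm~\ref{alg}, a player receives at most $\Delta$ times as many bits as it sends. Hence, in the parameter range of Theorem~\ref{thm:lower}, the two bounds for mean regret differ by a factor $\tilde O(\Delta\tau)$. On networks with bounded $\Delta\tau$, such as bounded-degree expanders, only logarithms remain. Since $\max_ir_i\ge\bar r$, the lower bound also applies to the largest regret. For fixed $n$ and a fixed network, the optimal cost under that criterion is $\chi_0/\delta^2$ up to logarithms.

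The hard prior uses types whose dimension grows as $\delta$ decreases. Theorem~\ref{thm:lower} therefore does not rule out faster methods for smooth games with scalar types.

\section{Conclusion}\label{sec:con}

For monotone aggregative games with Lipschitz gradients and absolutely continuous information, the discretization error of \cite{zcq} can be removed, given a common seed and unrestricted local computation. When $\chi$ is finite, a trace bound for the aggregation operator leads to a cost of $\chi(1/\delta+1/(n\delta^2))$ bits per player for mean regret, up to logarithms and factors for the network and the action dimension. This order is optimal in the worst case over the range of Theorem~\ref{thm:lower}. We have not determined the optimal dependence on $n$ for the largest regret, and we have not bounded the cost of local computation.

\end{document}
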